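# A Sharp Speed Threshold for Target Defense by a Turret and Any Number of Mobile Defenders

Claude

*Autonomous unpublished manuscript*

*Abstract*—A Turret and $N$ mobile Defenders guard a disk against one Attacker, and the payoff is the Attacker's terminal distance. The Defenders are faster than the Attacker, and the Turret can out-turn it everywhere outside the disk. For one Defender, Von Moll et al. stated that the Value is obtained by committing the Turret to the better of its two turning directions. This paper determines exactly when that formula is correct. For any number of identical Defenders with point capture, it holds at every initial state if and only if the Defenders' speed is at least a threshold, which is given by a finite-dimensional maximization. Below the threshold, the team does strictly better on an open set of states. A speed advantage of 3% always suffices, even with unequal speeds and positive capture radii. For every positive speed advantage, the formula holds outside a sector behind the Turret, and its error inside the sector is bounded explicitly.

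## I. INTRODUCTION

A fixed weapon and a mobile interceptor restrict an intruder in different ways. The interceptor confines it to a convex region, whereas the weapon must choose a direction in which to sweep. A planner needs to know whether that direction can be fixed at the start of the engagement.

The question is studied here in the differential game of Von Moll, Maity, Pachter, Shishika, and Dorothy [1], extended from one Defender to $N$. Their main result [1, Theorem 2] states that the Value is $\max\{V^+,V^-\}$, where $V^+$ and $V^-$ are the outcomes for a Turret that always turns counterclockwise (CCW) or always clockwise (CW). The argument rests on constancy of the costates, which does not settle play on singular surfaces. Where $V^+=V^-$, the Attacker must keep two routes open. It is shown below that a Defender can sometimes close one route while the Turret forces the Attacker along the other.

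Games with one type of defending agent are well understood. Games against agents that move in angle only are solved in [2], [3]. For faster mobile defenders, the dominance region method of Isaacs [4] is justified in [5]–[8], including multiple pursuers and capture radii. There the Attacker can run straight to one point, which need not be optimal against a Turret. The possibility that a barrier leaks at a corner is classical [9], and [5] shows how a dispersal surface can defeat a natural strategy. The proofs below use parallel pursuit [10], extremal aiming [11], and the description of nonsmooth barriers through their normals [12].

The contributions are: 1) a proof of the formula on the entire state space, for any number of sufficiently fast Defenders with arbitrary capture radii; 2) the exact speed threshold for every number of identical point-capture Defenders, which shows that [1, Theorem 2] needs a speed hypothesis; 3) the Value outside a rear sector, and bounds inside it, for all faster Defenders; and 4) an explicit test for the team's winning region wherever the formula holds. The exact Value inside the sector, below the threshold, is not determined.

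Section II defines the game, and Section III treats a Turret with a fixed direction. Section IV develops the geometry behind the threshold. The main theorems are in Section V, and Section VI concludes. Two calculations are deferred to the Appendix.

## II. SCENARIO FORMULATION

In the units of [1], the target is the unit disk around the Turret $T$, whose maximum turn rate is $\omega$. The Attacker $A$ has speed $\nu<\omega$, and Defender $D_i$ has speed $\mu_i>\nu$, for $i=1,\dots,N$. Measure length in units of $\nu/\omega$ and time in units of $1/\omega$, and set

$$R_0=\omega/\nu>1,\qquad k_i=\nu/\mu_i,\qquad \kappa_i=1-k_i^2 .$$

The target now has radius $R_0$. The number $\kappa_i$ is called the *speed margin* of $D_i$. With $T$ at the origin, the state $\mathbf x=(A,D_1,\dots,D_N,\theta_T)\in\mathbb R^{2N+3}$ obeys

$$\dot A=v,\quad \dot D_i=v_i/k_i,\quad \dot\theta_T=u_T,\qquad \|v\|,\|v_i\|,|u_T|\le1. \tag{1}$$

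All strategies constructed below move at full speed, so the results also cover the constant-speed model of [1].

Let $a=\|A\|$, let $\theta_A$ be the CCW angle from $T$'s line of sight to $A$, and let $\varrho_i\ge0$ be the capture radius of $D_i$. Point capture means $\varrho_i=0$. Play ends at the first exit time $t_f$ from the open set

$$\Omega=\{\mathbf x \mid a>R_0,\ 0<\theta_A<2\pi,\ \|A-D_i\|>\varrho_i\ \forall i\}.$$

The team maximizes and $A$ minimizes $J=\|A(t_f)\|$, with $J=\infty$ if play never ends. The payoff of [1] is $J/R_0-1$.

The team uses nonanticipative strategies. The Attacker uses sampled feedback: it chooses a time step and holds a constant heading on each step, selected from the states observed so far. Define

$$\underline V=\sup_{\text{team strategies}}\ \inf_{v(\cdot)}J,\qquad \overline V=\inf_{A\text{'s strategies}}\ \sup_{\text{team controls}}J,$$

where controls are measurable. Each pair of strategies generates a play, so $\underline V\le\overline V$. When they agree, their common value is the Value $V$.

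## III. COMMITTED STRATEGIES

For a point $p$, let $\phi(p)\in(-\pi,\pi)$ be the signed angle at $T$ from $A$ to $p$. The following functions compare arrival times at $p$:

$$\begin{aligned}
F_i(p)&=\|p-A\|-k_i(\|p-D_i\|-\varrho_i),\\
F_+(p)&=\|p-A\|-\theta_A-\phi(p),\\
F_-(p)&=\|p-A\|-(2\pi-\theta_A)+\phi(p).
\end{aligned} \tag{2}$$

Call $p$ *visible* if $\|p\|\ge R_0$ and $p\cdot(A-p)\ge0$. The norm then decreases along the segment from $A$ to $p$. A *$\pm$ aim point* is a visible point at which $F_\pm\le0$ and all $F_i\le0$. Define

$$W^\pm(\mathbf x)=\min\{\|p\| \mid p\text{ is a }\pm\text{ aim point}\},\qquad W=\max\{W^+,W^-\}. \tag{3}$$

All the functions (2) are negative at $A$, so $R_0\le W^\pm<a$.

**Lemma 1.** *Let $\epsilon_0=1-\max\{k_1,\dots,k_N,1/R_0\}$. If the segment $[A,p]$ avoids the open target and $q\in[A,p]$, then every $F$ in (2) satisfies*

$$F(q)\le F(p)-\epsilon_0\|p-q\|. \tag{4}$$

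*Moreover:*

1) *for $R_0\le R<a$, $W^\pm\le R$ if and only if there is a $\pm$ aim point of norm $R$;*
2) *$W^\pm$ is continuous on $\Omega$;*
3) *if $p$ is an aim point of both signs, then $\overline V\le\|p\|$.*

*Proof.* Passing from $p$ to $q$ lowers the distance to $A$ by $\|p-q\|$. It changes $k_i\|\cdot-D_i\|$ by at most $k_i\|p-q\|$ and $\phi$ by at most $\|p-q\|/R_0$. This gives (4).

The points strictly between $A$ and an aim point $p$ satisfy all the defining inequalities strictly, and their norms fill $(\|p\|,a)$. This gives 1) and upper semicontinuity. Lower semicontinuity follows from compactness.

For 3), $A$ runs straight to $p$ and then radially inward. By (4), no agent can capture it before it reaches $p$. ∎

For $N=1$ and point capture, $W^\pm/R_0-1$ are the quantities $V^\pm$ of [1]. The visibility requirement does not change the minimum, because (4) allows a feasible point to be replaced by the point of its segment nearest $T$. Thus [1, Theorem 2] asserts that $V=W$.

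**Lemma 2.** *The team can force termination with $J\ge W$ while $T$ turns in a single direction.*

*Proof.* By reflection, assume $W=W^+$, and set $u_T=1$. The functions (2) refer to the initial state.

Each Defender uses parallel pursuit (cf. [10]). Let $\mathbf r=A-D_i$ and $\mathbf r_0=\mathbf r(0)$. For $\|v\|\le1$ there are a unique $\tau(v)>0$ and a unit vector $f(v)$ with

$$\mathbf r_0+\tau v=(\tau/k_i+\varrho_i)f,$$

and both are continuous in $v$. Take $v_i=f(v)$ and put $\Lambda(t)=\int_0^t dt'/\tau(v(t'))$. Then

$$\mathbf r(t)=(1-\Lambda)\mathbf r_0+\varrho_i\int_0^t f\,d\Lambda,\qquad A(t)=(1-\Lambda)A(0)+\int_0^t(A(0)+\tau v)\,d\Lambda .$$

Hence play ends by the finite time at which $\Lambda=1$. Until then, $A(t)$ is an average of points of $\{F_i\le0\}$. This set is convex, being a sublevel set of the convex function $(\|p-A(0)\|/k_i+\varrho_i)^2-\|p-D_i(0)\|^2$. So $F_i(A(t))\le0$ for $t\le t_f$.

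If $J\ge\|A(0)\|$, there is nothing to prove. Otherwise, let $t_1\le t_f$ be the first time at which the segment $[A(0),A(t)]$ comes within distance $J$ of $T$. Up to $t_1$, the angle $\phi(A(t))$ varies continuously, and $T$ has not passed $A$. Therefore

$$\|A(t_1)-A(0)\|\le t_1\le\theta_A(0)+\phi(A(t_1)),$$

that is, $F_+(A(t_1))\le0$. The point of $[A(0),A(t_1)]$ nearest $T$ is visible and has norm $J$. By (4) it is a $+$ aim point, so $W^+\le J$. ∎

For point capture, the Defenders need not observe $v$. The state feedback of [5, Theorem 1] captures in finite time while keeping $A$ within any prescribed distance of $\{F_i\le0\}$. The same proof and compactness then give $J\ge W-\epsilon$ for any chosen $\epsilon>0$.

## IV. CAPTURE GEOMETRIES

This section locates the aim points and determines when $A$ can preserve one of each sign.

### A. Aim Points on a Circle

Fix $R\in[R_0,a)$. Parametrize the visible points $p$ of norm $R$ by the signed distance $L\in[-R,R]$ from $T$ to the line $Ap$. With $\beta=\sin^{-1}(L/R)$ and $s=\|p-A\|$,

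$$\phi=\beta-\sin^{-1}\frac La,\qquad s=\sqrt{a^2-L^2}-\sqrt{R^2-L^2}, \tag{5}$$

$$s\mp\phi=\int_R^a j(r,\pm L)\,dr,\qquad j(r,L)=\frac{r-L/r}{\sqrt{r^2-L^2}} . \tag{6}$$

The angle $\phi$ increases with $L$. Writing a prime for $d/d\phi$, one has $s'=L$ and $F_\pm'=L\mp1$. Also, $\partial_Lj=r(L-1)(r^2-L^2)^{-3/2}$, so $j$ decreases in $L$ on $[-1,1]$.

At $p$, use the frame consisting of the inward normal and the CCW tangent, and write $\mathbf u_\alpha=(\cos\alpha,\sin\alpha)$ in this frame. The unit vector from $A$ to $p$ is $e=\mathbf u_\beta$. If $f$ is the unit vector from $D_i$ to $p$, then

$$n:=\nabla_pF_i=e-k_if,\qquad F_i'=R\,n\cdot\mathbf u_{\pi/2}.$$

**Lemma 3.** *Let $p,q$ be visible points of norm $R$ with $2\delta=\phi(p)-\phi(q)>0$ and $F_i(p)=0$. If $F_i(q)\le0$, then*

$$n\cdot\mathbf u_{\delta+\pi/2}\ge\kappa_i(R/s)\sin\delta \tag{7}$$

*and $F_i'(p)>0$. For point capture, (7) is equivalent to $F_i(q)\le0$, with equality exactly when $F_i(q)=0$. The mirror statements hold when $\phi(p)<\phi(q)$.*

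*Proof.* Since $p-D_i=(s/k_i+\varrho_i)f$, the triangle inequality gives

$$F_i(q)\ge\|q-p+se\|-\|k_i(q-p)+sf\|,$$

with equality if $\varrho_i=0$. The right side has the sign of $\kappa_i\|q-p\|^2-2s\,n\cdot(p-q)$. Substituting $p-q=2R\sin\delta\,\mathbf u_{\delta+\pi/2}$ gives the claims about (7).

Finally, $n\cdot e\ge1-k_i>0$ and $|\beta-\delta|<\pi/2$. The identity

$$\cos(\beta-\delta)\,\mathbf u_{\pi/2}=\sin\delta\;e+\cos\beta\;\mathbf u_{\delta+\pi/2}$$

therefore shows that $F_i'(p)>0$. ∎

It follows that the visible angles with $F_i\le0$ form an interval, since at the right end of a gap one would have $F_i=0$ and $F_i'\le0$. Let $I_R$ be the intersection of these intervals over $i$. For point capture its endpoints are given by arccosines, because $F_i\le0$ reads

$$2p\cdot(A-k_i^2D_i)\ge\kappa_iR^2+a^2-k_i^2\|D_i\|^2 .$$

Let $\phi^*=\sin^{-1}(1/R)-\sin^{-1}(1/a)$, the angle at which $L=1$. Since $F_\pm'=L\mp1$, the minimizer of $F_\pm$ on $I_R$ is the point $\hat\phi^\pm$ of $I_R$ nearest $\pm\phi^*$. By Lemma 1, $W\le R$ if and only if

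$$I_R\ne\emptyset\quad\text{and}\quad s(\hat\phi^+)-\hat\phi^+\le\theta_A\le2\pi-s(\hat\phi^-)-\hat\phi^- . \tag{8}$$

### B. Corners

The critical configurations have two distinct aim points with both Turret constraints active. A *corner* is a triple $\mathbf c=(R,L^-,L^+)$ with $R>1$ and $-1\le L^-<L^+<1$. It determines a unique $a>R$ through

$$\int_R^a\big[j(r,L^+)+j(r,-L^-)\big]dr=2\pi . \tag{9}$$

Let $p^\pm,\phi^\pm,s^\pm,e^\pm$ correspond to $L^\pm$. By (6), equation (9) says that $F_+(p^+)=F_-(p^-)=0$ when $\theta_A=s^+-\phi^+$.

Let $\gamma$ be the angle between $e^+$ and $e^-$. Use the frame at $p^+$, and set

$$\begin{gathered}
\beta=\sin^{-1}\frac{L^+}{R},\qquad \delta=\frac{\phi^+-\phi^-}2,\qquad \Gamma=\tan\frac\gamma2,\\
b=\frac R{s^+},\qquad h_{\mathbf c}=(1-L^+)\Gamma^2,\qquad z=\frac{h_{\mathbf c}}{R\sin\delta}.
\end{gathered}$$

The chord $p^+p^-$ has length $w=2R\sin\delta$. The sines of the angles of the triangle $Ap^+p^-$ at $p^\pm$ are

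$$c^\pm=s^\mp\sin\gamma/w,\qquad\text{with}\quad c^+=\cos(\beta-\delta). \tag{10}$$

The *critical margin* $K(\mathbf c)$ is the positive root $\kappa$ of the quadratic equation

$$\|\mathbf u_\beta-P\|^2+\kappa=1,\qquad P=z\mathbf u_\delta-b\kappa\,\mathbf u_0 . \tag{11}$$

The two thresholds are

$$K_1=\sup_{R>R_0,\ |L^+|<1}K(R,-1,L^+),\qquad K_2=\sup_{\mathbf c:\ R>R_0}K(\mathbf c). \tag{12}$$

They depend only on $R_0$. Write $\Pi(R)=(\pi+R)(\pi+2R)$.

**Lemma 4.** *Every corner satisfies $s^\pm\ge\pi$, $\Gamma\le1/\pi$, and $0<z\le0.06\,c^+\cos^2\beta$. The left side of (11) is strictly increasing for $\kappa\ge0$, the root $K(\mathbf c)\in(0,1)$ exists, and*

$$K(\mathbf c)\le\frac{2zc^+}{1+2b\cos\beta}\le\frac{1.14\,c^+c^-}{\Pi(R)},\qquad K(R,-1,0)\ge\frac{0.4}{\Pi(R)} . \tag{13}$$

*As $R\to\infty$, both numerical constants in (13) can be replaced by $1+o(1)$, uniformly in $L^\pm$.*

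*Proof.* See Appendix A. ∎

Since $1.14/\Pi(1)<0.054$, (10) and (13) show that every $\kappa\le K(\mathbf c)$ satisfies

$$\kappa w^2\le0.054\cdot4s^+s^-\sin^2(\gamma/2)=0.054\,\big(w^2-(s^+-s^-)^2\big). \tag{14}$$

**Lemma 5.** *Fix a corner $\mathbf c$ and a Defender $D_i$ with margin $\kappa=1-k^2$.*

1) *If $\kappa\ge K(\mathbf c)$ and $F_i(p^+)=0\ge F_i(p^-)$, then $F_i'(p^+)\ge h_{\mathbf c}$.*
2) *If $\kappa<K(\mathbf c)$ and $\varrho_i=0$, then $D_i$ can be placed so that $F_i(p^+)=0>F_i(p^-)$ and $0<F_i'(p^+)<h_{\mathbf c}$.*

*Proof.* The vectors $n$ that satisfy (7) and $R\,n\cdot\mathbf u_{\pi/2}\le h_{\mathbf c}$ form the wedge

$$\mathcal W_{\mathbf c}=\{P-t_1\mathbf u_0-t_2\mathbf u_\delta\mid t_1,t_2\ge0\}.$$

By the bound on $z$, the vector $\mathbf u_\beta-P$ has positive inner product with both $\mathbf u_0$ and $\mathbf u_\delta$. So $P$ is the unique point of the wedge nearest $\mathbf u_\beta$. Its distance is at least $k$ exactly when $\kappa\ge K(\mathbf c)$.

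In case 1), the gradient $n$ satisfies (7) and $\|n-\mathbf u_\beta\|=k$. It therefore equals $P$ or lies outside the wedge, and in both cases $F_i'(p^+)\ge h_{\mathbf c}$.

In case 2), the interior of the wedge contains a point $n$ at distance $k$ from $\mathbf u_\beta$. Put $f=(\mathbf u_\beta-n)/k$ and $D_i=p^+-s^+f/k$, and apply Lemma 3. ∎

### C. Preserving Both Aim Points

The speed hypothesis used from here on is

$$\kappa_i\ge K_2\ \text{ for all } i,\qquad\text{or}\qquad N=1,\ \varrho_1=0,\ \kappa_1\ge K_1. \tag{15}$$

**Lemma 6.** *Assume (15). Let $R>R_0$ and $\mathcal S=\{\mathbf y\in\Omega\mid W(\mathbf y)\le R\}$. Suppose that $\mathbf y\in\mathcal S$ is a nearest point of $\mathcal S$ to a state $\mathbf x$, and that the Attacker's position $A$ in $\mathbf y$ has norm $a>R$. Then there is a unit vector $v$ with $v\cdot A\le-(a-R)$ such that the velocity (1) satisfies $(\mathbf x-\mathbf y)\cdot\dot{\mathbf x}\le0$ for all team controls.*

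*Proof.* Choose aim points $p^\pm$ of norm $R$ for $\mathbf y$. The state $\mathbf y$ and the polar angles of $p^\pm$ locally minimize $\frac12\|\mathbf x-\mathbf y\|^2$ subject to the smooth constraints

$$F_i(p^\pm)\le0,\qquad F_\pm(p^\pm)\le0,\qquad R^2-p^\pm\cdot A\le0 .$$

Apply the Fritz John conditions. Denote the nonnegative multipliers of the objective and of the first two groups of constraints by $\lambda_0$, $\lambda_i^\pm$, and $m^\pm$.

If a visibility constraint is active, then $|L|=R$ at that point. The angular derivatives of all constraints at that point then have the same strict sign, so all their multipliers vanish. Hence the visibility multipliers are always zero, and stationarity in the two angles gives

$$m^+(1-L^+)=\sum_i\lambda_i^+F_i'(p^+),\qquad m^-(1+L^-)=-\sum_i\lambda_i^-F_i'(p^-). \tag{16}$$

Put $x^\pm=m^\pm+\sum_i\lambda_i^\pm$ and $E=x^+e^++x^-e^-$. Let $f_i^\pm$ be the unit vector from $D_i$ to $p^\pm$. The $A$, $D_i$, and $\theta_T$ components of $\lambda_0(\mathbf x-\mathbf y)$ are

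$$-E,\qquad k_i(\lambda_i^+f_i^++\lambda_i^-f_i^-),\qquad m^+-m^- .$$

Visibility gives $e^\pm\cdot A\le-s^\pm\le-(a-R)$. So $E=0$ only if $x^+=x^-=0$, and $\lambda_0$ may be taken to be $1$. If $E=0$, then $\mathbf x=\mathbf y$ and $v=e^+$ works. Otherwise take $v=E/\|E\|$, which satisfies $v\cdot A\le-(a-R)$. It remains to show that

$$\sum_i\|\lambda_i^+f_i^++\lambda_i^-f_i^-\|+|m^+-m^-|\le\|E\|. \tag{17}$$

By reflection, assume $m^+\le m^-$. The left side of (17) is at most $x^++x^--2m^+$. This settles the cases $x^+x^-=0$ and $p^+=p^-$.

In the remaining case, Lemma 3 shows that each term with a positive multiplier on the right of either equation in (16) has the strict sign of $\phi^+-\phi^-$. Hence $m^\pm>0$. If $\phi^+<\phi^-$, then (16) would give $L^+\ge1$ and $L^-\le-1$, although $L$ increases with $\phi$. Therefore $\phi^+>\phi^-$ and $-1\le L^-<L^+\le1$. Both Turret constraints are active, so (9) holds.

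If $L^+=1$, then all $\lambda_i^+$ vanish and $m^+=x^+$. Otherwise $(R,L^-,L^+)$ is a corner $\mathbf c$. Suppose that $F_i'(p^+)\ge h_{\mathbf c}$ whenever $\lambda_i^+>0$. Then (16) gives $m^+\ge\Gamma^2(x^+-m^+)$. In either situation $m^+\ge x^+\sin^2(\gamma/2)$, and so

$$x^++x^--2m^+\le x^+\cos\gamma+x^-=E\cdot e^-\le\|E\| .$$

By Lemma 5, the supposition holds under the first alternative in (15). Under the second alternative it may fail, and Appendix B proves (17) in that case. ∎

## V. SOLUTION OF THE GAME

The first theorem needs no hypothesis on the speeds beyond those of Section II. It uses the function $g(r)=\sqrt{r^2-1}+\sin^{-1}(1/r)$ of the Turret–Attacker game [1], [3]. This function satisfies $dg/dr=j(r,1)$ and

$$0<g(r)-r=\int_r^\infty\big(1-\sqrt{1-t^{-2}}\big)\,dt\le\min\{\pi/2-1,\ 1/r\}.$$

**Theorem 1** (All Speed Margins). *For any $N\ge1$, any margins $\kappa_i>0$, and any capture radii,*

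$$W\le\underline V\le\overline V\le g(W)\quad\text{on }\Omega .$$

*If $|\theta_A-\pi|\ge\sin^{-1}(\nu/\omega)$, then $V=W$.*

*Proof.* The lower bound is Lemma 2. Take $R=W$, and let $p^\pm$ be the aim points at the angles $\hat\phi^\pm$. If they coincide, Lemma 1 gives $V=W$. Otherwise

$$-\phi^*\le\hat\phi^-<\hat\phi^+\le\phi^*<\sin^{-1}(1/R_0).$$

If $\theta_A\le\pi-\sin^{-1}(1/R_0)$, then $F_-(p^+)=F_+(p^+)+2(\theta_A+\hat\phi^+-\pi)\le0$. So $p^+$ is an aim point of both signs, and $V=W$. The case $\theta_A\ge\pi+\sin^{-1}(1/R_0)$ is symmetric.

For the upper bound, assume $g(R)<a$, since otherwise a radial run suffices. Let $p^0$ be the point of norm $R$ whose angle is the element of $I_R$ nearest $0$. Let $q\in[A,p^0]$ have norm $g(R)$. By (4), all $F_i(q)\le0$, and $F_+(q)\le0$ if $p^0=p^+$. If $p^0\ne p^+$, then $0\le L^0<L^+\le1$, and (6) gives

$$\|q-A\|-\phi(q)\le a-g(R)\le g(a)-g(R)\le s^+-\hat\phi^+\le\theta_A .$$

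Thus $F_+(q)\le0$ in both cases. By symmetry $F_-(q)\le0$, and Lemma 1 applies. ∎

**Theorem 2** (Sharp Threshold). *Let $\omega>\nu$ and $N\ge1$, and let $K_1,K_2$ be given by (12).*

1) *Under (15), the Value exists and equals $\max\{W^+,W^-\}$ at every state of $\Omega$. The strategy of Lemma 2 is optimal, and $A$ has $\epsilon$-optimal sampled feedback strategies.*
2) *Suppose that the Defenders have point capture and a common margin $\kappa>0$. Then $V=W$ on all of $\Omega$ if and only if $\kappa\ge K_{\min\{N,2\}}$. Below this threshold, $\underline V>W$ on a nonempty open set.*
3) *The thresholds satisfy*

$$\frac{0.4}{\Pi(R_0)}\le K_1\le K_2\le\frac{1.14}{\Pi(R_0)},$$

*and both are asymptotic to $\nu^2/(2\omega^2)$ as $\omega/\nu\to\infty$. In particular, (15) holds whenever $\mu_i\ge1.03\,\nu$ for all $i$.*

*Proof.* 1) Fix the initial state $\mathbf x_0$, a radius $R>W(\mathbf x_0)$, and $\epsilon>0$. By Lemma 2, it suffices to give $A$ a strategy that ensures $J\le R+\epsilon$.

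Let $\mathcal S$ be as in Lemma 6. At any state of $\mathcal S$ with $a\ge R+\epsilon/2$, inequality (4) with $q=A$ bounds $\theta_A$, $2\pi-\theta_A$, and $\|A-D_i\|-\varrho_i$ below by $\epsilon_0\epsilon/2$. Since $W$ is continuous, there is therefore $d\in(0,\epsilon/4)$ with the following property: every state with $a\ge R+\epsilon$ within distance $d$ of $\mathcal S$ lies in $\Omega$ and has a nearest point in $\mathcal S$.

The Attacker uses extremal aiming [11]. Let $M$ bound $\|\dot{\mathbf x}\|$, let $t^*=\|A(0)\|^2/\epsilon$, and choose a step $\Delta$ with $M^2\Delta(t^*+\Delta)<d^2$. At each sampling time $t_l$ with $a>R+\epsilon$, the Attacker selects a nearest point $\mathbf y\in\mathcal S$ and holds the heading $v$ of Lemma 6. The right side of (1) does not depend on the state, so throughout the step

$$\|\mathbf x(t)-\mathbf y\|^2\le\operatorname{dist}(\mathbf x(t_l),\mathcal S)^2+M^2\Delta^2 .$$

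By induction, $\|\mathbf x(t)-\mathbf y\|<d$ on every such step that starts by time $t^*$. Hence no capture occurs on these steps while $a\ge R+\epsilon$. Also $v\cdot A(t)\le-\epsilon+2d<-\epsilon/2$, so $a^2$ decreases at rate at least $\epsilon$. Thus $a$ reaches $R+\epsilon$ before $t^*$ and keeps decreasing to the end of that step. From then on $A$ moves radially inward, which gives $J\le R+\epsilon$.

2) Sufficiency is part 1). Suppose that $\kappa=1-k^2$ is below the threshold. Choose a corner with $R>R_0$ and $K(\mathbf c)>\kappa$, with $L^-=-1$ if $N=1$.

Construct a state $\mathbf x\in\Omega$ as follows. Take $a$ from (9), set $\theta_A=s^+-\phi^+$, and place $D_1$ by part 2) of Lemma 5. Write $h=F_1'(p^+)\in(0,h_{\mathbf c})$. If $L^->-1$, also place

$$D_2=p^--\frac{s^-}{kw}(p^+-p^-).$$

Then $F_2(p^-)=0$, and $F_2(p^+)=s^+-s^--kw<0$ by (14). Lemma 3 gives $F_2'(p^-)<0$. Place all other Defenders far enough away that their constraints are strict on the circle of radius $R$.

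Both $p^\pm$ are aim points, so $W(\mathbf x)\le R$. They are the only aim points of norm $R$ of their respective signs. Indeed, $D_1$ excludes the angles above $\phi^+$, and $F_+>0$ below $\phi^+$. The same reasoning applies to $p^-$ if $L^->-1$. If $L^-=-1$, then $p^-$ is the strict minimizer of $F_-$.

For a short time $\tau$, let $T$ turn CW while $D_1$ heads toward $p^+$, the point that $A$ needs against a CCW Turret. If $L^->-1$, let $D_2$ head toward $p^-$. The other Defenders hold arbitrary constant headings. The resulting state $\mathbf x_{\tau,v}$ depends only on $\tau$ and on $A$'s mean velocity $v$. The claim is that, for small $\tau$,

$$W(\mathbf x_{\tau,v})>R\quad\text{for all }\|v\|\le1. \tag{18}$$

Otherwise there is a sequence $\tau\to0$, with mean velocities converging to some $v$, along which aim points of norm $R$ and of both signs exist. By uniqueness they converge to $p^\pm$. Let $\psi^\pm\to0$ be their angular displacements from $p^\pm$. Expanding $F_+\le0$ and $F_1\le0$ gives

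$$\begin{aligned}
-(1-L^+)\psi^+-\tau(1+v\cdot e^+)&\le o(\tau+|\psi^+|),\\
h\psi^++\tau(1-v\cdot e^+)&\le o(\tau+|\psi^+|).
\end{aligned}$$

These inequalities force $\psi^+=O(\tau)$. Eliminating $\psi^+$ yields

$$(1-L^+)(1-v\cdot e^+)\le h\,(1+v\cdot e^+). \tag{19}$$

If $L^->-1$, the expansions of $F_-\le0$ and $F_2\le0$ are

$$\begin{aligned}
(1+L^-)\psi^-+\tau(1-v\cdot e^-)&\le o(\tau+|\psi^-|),\\
F_2'(p^-)\psi^-+\tau(1-v\cdot e^-)&\le o(\tau+|\psi^-|).
\end{aligned}$$

The same elimination gives $v\cdot e^-\ge1$. If $L^-=-1$, then $F_-$ is initially nonnegative on the visible arc. At the displaced point it increases by $\tau(1-v\cdot e^-)+o(\tau)$, so again $v\cdot e^-\ge1$. Hence $v=e^-$, and (19) becomes $h\ge(1-L^+)\Gamma^2=h_{\mathbf c}$. This contradiction proves (18).

Fix such a $\tau$, small enough that play starting near $\mathbf x$ cannot end by time $\tau$. Continuity and compactness give $\min_vW(\mathbf x_{\tau,v})>W(\mathbf x)$. With the same opening controls, this strict inequality persists for all nearby initial states. The team plays the opening and then applies Lemma 2, so $\underline V>W$ at those states.

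3) The bounds and the asymptotics follow from Lemma 4, letting $R\downarrow R_0$ for the lower bound. Finally, $1.14/\Pi(1)<0.054<1-1.03^{-2}$. ∎

The two theorems also identify the team's winning region. Assume (15) or $|\theta_A-\pi|\ge\sin^{-1}(\nu/\omega)$. If (8) fails at $R=R_0$, the team can guarantee capture at a positive distance from the target. If it holds, $A$ can come arbitrarily close to the target. The test applies on both sides of the Turret's one-on-one barrier, including the side whose detailed analysis was deferred in [1].

As an example, take $\omega=1$ and $\nu=0.7$, as in [1], with one point-capture Defender. For the speed $\mu=1$ used there, $V=W$ at every state. For $\mu=0.705$ one has $\kappa<0.0142$, whereas $K_1>0.0145$. The formula of [1, Theorem 2] then fails on an open set.

## VI. CONCLUSION

For identical point-capture Defenders, fixing the Turret's direction at the outset is optimal from every state exactly when the speed margin is at least $K_1$ for one Defender, or $K_2$ for two or more. The margin $K_2$ also suffices for unequal speeds and capture radii, and it never requires more than a 3% speed advantage. Below the threshold, the team can gain by sending a Defender and the Turret toward different aim points. Such gains occur only in a sector behind the Turret and are at most $g(W)-W$. Their exact size remains open.

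## APPENDIX

### A. Proof of Lemma 4

Since $j$ decreases in $L$ on $[-1,1]$, the integrand of (9) is at most $j(r,L)+j(r,-L)$ for either $L=L^+$ or $L=L^-$. By (6), $s^\pm\ge\pi$.

Write $L=L^+$, $s=s^+$, and $y=R\cos\beta$, so that $\sqrt{a^2-L^2}=s+y\ge\pi$. The half-angle formula gives

$$\Gamma=\frac{L^+-L^-}{\sqrt{a^2-(L^+)^2}+\sqrt{a^2-(L^-)^2}}\le\frac1\pi .$$

The second square root is at least $(s+y)\sqrt{1-\pi^{-2}}$. Hence

$$Q:=(1-L)\Gamma(1+\Gamma^2)\le\frac{1+\pi^{-2}}{1+\sqrt{1-\pi^{-2}}}\cdot\frac{1-L^2}{s+y}\le0.57\,\frac{1-L^2}{s+y}. \tag{20}$$

By (10), $z=c^+Q/s^-=c^-Q/s$. Since $1-L^2\le\cos^2\beta$ and $0.57/\pi^2<0.06$, the bound on $z$ follows.

That bound gives $\cos\beta-z\cos\delta>0$, so the left side of (11) increases strictly for $\kappa\ge0$. It equals $1-2zc^++z^2<1$ at $\kappa=0$ and exceeds $1$ at $\kappa=1$. Expanding (11) at the root gives

$$K(1+2b\cos\beta)=2zc^+-\|P\|^2 . \tag{21}$$

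Using $y\ge R\sqrt{1-L^2}$,

$$K\le\frac{2zc^+}{1+2b\cos\beta}=\frac{2c^+c^-Q}{s+2y}\le\frac{1.14\,c^+c^-(1-L^2)}{(\pi+y)(\pi+2y)}\le\frac{1.14\,c^+c^-}{\Pi(R)} .$$

Now take $\mathbf c=(R,-1,0)$. Here $\beta=0$, $a=s+R$, $\sin\gamma=1/a$, $c^+=\cos\delta$, and $c^-=\cos(\delta+\gamma)$. By (21), $bK\le z\cos\delta$, so $\|P\|\le z$. Also $Q\ge\Gamma\ge1/(2a)$. Therefore

$$K\ge\frac{(2c^+-z)c^-}{2(s+R)(s+2R)} . \tag{22}$$

Equation (9) reads $s+g(a)-g(R)=2\pi$, so $s\le\pi+(g(R)-R)/2<\pi+0.29$. It follows that $(s+R)(s+2R)\le1.14\,\Pi(R)$. Since $2\delta+\gamma=\sin^{-1}(1/R)$ and $a\ge\pi+1$,

$$2c^+c^-=\cos\gamma+\cos(2\delta+\gamma)\ge0.97 .$$

With $z\le0.06c^+$, (22) gives $K\,\Pi(R)\ge0.97^2/2.28>0.4$.

As $R\to\infty$, $s+y\ge\sqrt{R^2-1}$ tends to infinity and $\Gamma\to0$ uniformly. So the constant in (20) can be replaced by $\frac12+o(1)$. In (22), $c^\pm\to1$, $z\to0$, and $s$ stays bounded. This proves the asymptotic statements. ∎

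### B. The Single Defender Case of Lemma 6

Here $N=1$, $\varrho_1=0$, and $\kappa=1-k^2\ge K_1$. Drop the Defender's index, and write the corner as $\mathbf c=(R,-\xi,L)$. The case left open has $0<m^+\le m^-$, $\lambda^+>0$, and

$$h^+:=F'(p^+)=\eta h_{\mathbf c}\quad\text{with }0<\eta<1 .$$

Lemma 5 gives $\kappa<K(\mathbf c)$, so $\xi<1$. By (16), $\lambda^->0$, and thus $F(p^+)=F(p^-)=0$. Put $h^-=-F'(p^-)>0$ and $\sigma=\sqrt{\lambda^-/x^-}$. Equality in (7), together with (16), gives

$$n=\eta z\mathbf u_\delta-b\kappa\mathbf u_0,\qquad \frac{x^+}{\lambda^+}=1+\eta\Gamma^2,\qquad 1-\xi=\frac{h^-\sigma^2}{1-\sigma^2}. \tag{23}$$

The proof first bounds $\eta$ from below. It then uses the fact that one Defender cannot head toward both aim points.

*Step 1: $\eta\ge0.35$.* Expanding $\|\mathbf u_\beta-n\|^2=1-\kappa$ gives $\kappa(1+2b\cos\beta)\le2\eta zc^+$. Since $\kappa\ge K(R,-1,0)$, (13) yields $\eta\ge0.4/1.14>0.35$.

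*Step 2: comparison with $\mathbf c_1=(R,-1,L)$.* Increase $\xi$ to $1$ with $R$ and $L$ fixed, and denote $d/d\xi$ by a dot. Differentiating (9) gives

$$\dot a\,[j(a,L)+j(a,\xi)]=(1-\xi)\big[(R^2-\xi^2)^{-1/2}-(a^2-\xi^2)^{-1/2}\big].$$

Since $a\ge\pi$, the bracket on the left exceeds $1$. Thus $0\le(L+\xi)\dot a\le1$. From $\gamma=\int_{-\xi}^L(a^2-t^2)^{-1/2}dt$ it follows that

$$\dot\gamma\ge a^{-1}-a(a^2-1)^{-3/2}>0 .$$

By (5), $\delta$ and $s^+$ increase as well. So $h_{\mathbf c_1}\ge h_{\mathbf c}$, $b_1\le b$, and

$$0\le2(\delta_1-\delta)\le\int_\xi^1\frac{dt}{\sqrt{R^2-t^2}}\le\frac{\cos^{-1}\xi}R .$$

Consequently the point

$$\tilde P=\frac{z\sin\delta}{\sin\delta_1}\mathbf u_{\delta_1}-b\kappa\mathbf u_0=P-\zeta\mathbf u_0,\qquad \zeta=\frac{z\sin(\delta_1-\delta)}{\sin\delta_1},$$

lies in the wedge $\mathcal W_{\mathbf c_1}$. The two corners have the same $\beta$, and $\kappa\ge K(\mathbf c_1)$. The proof of Lemma 5 therefore gives $\|\mathbf u_\beta-\tilde P\|\ge k=\|\mathbf u_\beta-n\|$, which implies

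$$(\mathbf u_\beta-\tilde P)\cdot(\tilde P-n)\le0,\qquad \tilde P-n=(1-\eta)z\mathbf u_\delta-\zeta\mathbf u_0 .$$

Here $(\mathbf u_\beta-\tilde P)\cdot\mathbf u_\delta\ge c^+-z\ge0.94c^+$. Also $(\mathbf u_\beta-\tilde P)\cdot\mathbf u_0\le1+b\kappa\le1.06$, because (13) gives $b\kappa\le z/\cos\beta$. Using (10) and $\sin\gamma\ge1.8\Gamma$,

$$1-\eta\le1.13\,\frac{\delta_1-\delta}{c^+\sin\delta}\le1.13\,\frac{\cos^{-1}\xi}{s^-\sin\gamma}\le\frac{\cos^{-1}\xi}{5\Gamma}. \tag{24}$$

*Step 3: a bound in terms of $B=\min\{\sigma,0.6\}$.* The claim is that

$$\eta\ge\frac{(1-0.9B)^2}{1-B^2}. \tag{25}$$

For $B=0.6$ the right side is below $0.34$, and Step 1 applies. Suppose $\sigma<0.6$. On the circle of radius $R$, the function $\|p-A\|^2-k^2\|p-D\|^2$ is a constant plus a sinusoid. It has opposite slopes at its two zeros, so $s^+h^+=s^-h^-$.

Both $s^\pm$ lie in $[a-R,\,a-\sqrt{R^2-1}]$, an interval of length less than $1$. So $s^+/s^-\le1.5$ and $h^-\le3\Gamma^2$. By (23),

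$$\cos^{-1}\xi\le\pi\sqrt{(1-\xi)/2}\le\pi\sqrt{3/1.28}\;\Gamma\sigma\le5\Gamma\sigma .$$

Thus (24) gives $\eta\ge1-\sigma$. This implies (25), because on $[0,0.6]$

$$(1-\sigma)(1-\sigma^2)-(1-0.9\sigma)^2=\sigma(0.8-1.81\sigma+\sigma^2)\ge0 .$$

*Step 4: proof of (17).* Let $\gamma_D$ be the angle between $f^+$ and $f^-$. Since $\|p^\pm-D\|=s^\pm/k$, the law of cosines gives

$$\sin^2\frac{\gamma_D}2=\sin^2\frac\gamma2-\frac{\kappa w^2}{4s^+s^-}.$$

By (14) and the bound $\sin t\ge0.98t$ on $[0,1/\pi]$, one has $0.95\gamma\le\gamma_D\le\gamma$.

Let $\lambda^+f^++\lambda^-f^-$ make angles $\chi^\pm$ with $f^\pm$, so that $\chi^++\chi^-=\gamma_D$. Let $\tilde v$ be the unit vector making angle $\alpha^-=0.96B\chi^-$ with $e^-$ and angle $\alpha^+=\gamma-\alpha^-$ with $e^+$. Then $\sin(\alpha^-/2)\le\sigma\sin(\chi^-/2)$, which is equivalent to

$$x^-\cos\alpha^-\ge\lambda^-\cos\chi^-+m^- . \tag{26}$$

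Put $X=0.96\chi^+/\gamma$. By (25) and the Cauchy–Schwarz inequality,

$$\alpha^+/\gamma\le1-0.9B+BX\le\sqrt{\eta+X^2}.$$

Convexity of the tangent gives $\tan(\alpha^+/2)\le\Gamma\alpha^+/\gamma$. Since $\gamma/2=\tan^{-1}\Gamma\ge0.96\Gamma$, also $X\Gamma\le\tan(\chi^+/2)$. Hence

$$1+\tan^2\frac{\alpha^+}2\le(1+\eta\Gamma^2)\Big(1+\tan^2\frac{\chi^+}2\Big).$$

By (23), this is equivalent to

$$x^+\cos\alpha^+\ge\lambda^+\cos\chi^+-m^+ . \tag{27}$$

Adding (26) and (27) gives

$$\|E\|\ge E\cdot\tilde v\ge\|\lambda^+f^++\lambda^-f^-\|+m^--m^+,$$

which is (17). ∎
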